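\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Gradient methods converging to the minimum norm minimizer: infinite length and exact Minkowski dimension of the trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\R^n$, the bounded steepest descent trajectories of a convex function have finite length. We ask what becomes of this property when a vanishing Tikhonov term is added to select the minimum norm minimizer. We treat the first-order dynamic and the inertial dynamic which Attouch, Chbani and Riahi derive from it by time scaling and averaging. For $n\ge2$, finite length is guaranteed exactly when the Tikhonov coefficient is integrable, that is, too weak to guarantee selection. For the coefficients $\delta/t$, $\delta>1$, and $1/t^r$, $0<r<1$, the upper Minkowski dimension of a trajectory is at most $3/2$ in the plane and at most $2$ in higher dimension. For a Baire generic smooth convex function, every trajectory attains this bound. The length up to time $t$ is $o(\sqrt{\ln t})$, which is optimal. The generic lower bound on the dimension holds for every method which depends continuously on the objective function and converges to its minimum norm minimizer. For deterministic first-order algorithms with no continuity requirement, selection with finite length is possible in the plane and impossible for $n\ge3$.
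\end{abstract}

\section{Introduction}

We work in the Euclidean space $\R^n$, $n\ge 2$, with scalar product $\dotp{\cdot}{\cdot}$ and norm $\|\cdot\|$. Our subject is the geometry of the paths along which optimization methods reach the minimum norm solution of
\[
\min\{f(x):\ x\in\R^n\}.
\]
The standing assumptions are
\[
(\mathcal A)\ \begin{cases}
f:\R^n\to\R \text{ is convex and differentiable, with a locally Lipschitz gradient;}\\
S:=\argmin f \text{ is nonempty, and } x^*=x^*(f):=\proj_S0;\\
\e:\,]0,+\infty[\,\to\,]0,+\infty[ \text{ is } \mathcal C^1, \text{ nonincreasing, and tends to } 0 \text{ at } +\infty .
\end{cases}
\]
Attouch, Chbani and Riahi \cite{ACR} start from the regularized steepest descent
\begin{equation}\label{first}
\dot z(t)+\nabla f(z(t))+\e(t)z(t)=0 .
\end{equation}
By the time scaling and averaging technique of \cite{ABN}, with $\alpha>1$ and $\tau(t)=\frac{t^2}{2(\alpha-1)}$, they obtain
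\begin{equation}\label{second}
\ddot x(t)+\frac\alpha t\dot x(t)+\big(\nabla f+\e(\tau(t))I\big)\Big(x(t)+\frac t{\alpha-1}\dot x(t)\Big)=0 .
\end{equation}
Trajectories are defined on half-lines $[t_0,+\infty[$, $t_0>0$. The two model cases of \cite{ACR} are
\[
(\mathcal P)\qquad \e(t)=\frac{\delta}{t^r},\quad\text{with either } r=1,\ \delta>1,\quad\text{or } 0<r<1,\ \delta=1 .
\]
In both, the trajectories converge to $x^*$. In the first one, $f(x(t))-\min f=\cO(1/t^2)$ when $\alpha>3$.

Without the Tikhonov term, the trajectories of \eqref{first} have finite length. We address the following question: \emph{how rough can the trajectories become when they are made to converge to $x^*$, and could another method do better?}

\subsection{Presentation of the results}

Let $y$ be a curve or a sequence in $\R^n$. Denote by $\mathcal N(y,\sigma)$ the largest number of points in its range with mutual distances at least $\sigma$. Its upper Minkowski dimension and its $p$-variation, $p\ge1$, are
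\[
\dim y=\limsup_{\sigma\downarrow0}\frac{\ln \mathcal N(y,\sigma)}{\ln(1/\sigma)},\qquad
V_p(y)=\sup_{t_1<\dots<t_N}\sum_{i<N}\|y(t_{i+1})-y(t_i)\|^p .
\]
Thus $V_1(y)$ is the length of $y$. For a trajectory we write $L_y(t)=\int_{t_0}^t\|\dot y\|$. We set
\[
d_2=\frac32,\qquad d_n=2\quad(n\ge3).
\]
Let $\cF$ be the Baire space of coercive convex functions on $\R^n$ with $1$-Lipschitz gradient, endowed with locally uniform convergence. A property is \emph{generic} if it holds on a countable intersection of dense open sets.

\subsubsection{Cases $\e(t)=\delta/t$ and $\e(t)=1/t^r$}

In Theorem \ref{thm:upper} we show that, under $(\mathcal P)$, every trajectory $y$ of \eqref{first} or \eqref{second} satisfies
\[
\dim y\le d_n,\qquad V_2(y)<+\infty,\qquad L_y(t)=o(\sqrt{\ln t}).
\]
By Theorems \ref{thm:generic} and \ref{thm:growth}, all three estimates are optimal. Given any positive function $\omega(t)\to0$, for a generic $f\in\cF$, \emph{every} trajectory has the following properties:

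\smallskip
$\bullet$ $\dim y=d_n$;

$\bullet$ $V_p(y)=+\infty$ for all $p<2$, so that $y$ has infinite length;

$\bullet$ $\limsup_{t\to+\infty}L_y(t)/(\omega(t)\sqrt{\ln t})=+\infty$.

\subsubsection{Case of a general coefficient}

Theorem \ref{thm:length}, Lemma \ref{lem:average} and Theorem \ref{thm:generic} give an exact alternative for both dynamics.

\smallskip
$\bullet$ If $\int_1^{+\infty}\e<+\infty$, every trajectory has finite length, for every $f$. Convergence to $x^*$ fails in general, already for $f=0$.

$\bullet$ If $\int_1^{+\infty}\e=+\infty$, convergence to $x^*$ is known to hold. For a generic $f$, every trajectory then has infinite length and dimension at least $d_n$.

\subsubsection{Case of an arbitrary method}

The lower bounds on $\dim y$ and $V_p(y)$ do not depend on the equation.

\smallskip
$\bullet$ They hold, generically in $f$, for every dynamic or algorithm which converges to $x^*(f)$ for all $f\in\cF$ and whose state at each fixed time is continuous in $f$ (Theorem \ref{thm:generic}).

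$\bullet$ If continuity is dropped, a deterministic first-order algorithm which always converges to $x^*$ with finite length exists for $n=2$, and does not exist for $n\ge3$ (Theorem \ref{thm:oracle}).

\subsubsection{Comments}

The number $d_n$ is also the dimension of the graph of a Brownian motion in $\R^{n-1}$, and the reason is the same parabolic scaling. When a convex set shrinks, its point nearest to the origin can move sideways by $\sigma$ while its norm increases only by $\cO(\sigma^2)$. A method converging to $x^*$ can be forced to follow any finite succession of such moves.

The generic statements are also proved in a Baire space of $\mathcal C^\infty$ functions, so smoothness is no remedy. Neither is uniqueness of the minimizer, which is generic in $\cF$ (Lemma \ref{lem:spaces}). The roughness is concentrated at the limit point: bounded time intervals give rectifiable arcs, and the Hausdorff dimension of a trajectory is at most one.

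\subsection{Historical perspective}

Manselli and Pucci \cite{MP} bounded the length of steepest descent curves of quasiconvex functions in $\R^n$. Their estimate extends to all self-contracted curves \cite{DDDL}, and thereby to several classical algorithms \cite{BD}. Inertia can destroy it: Ryu \cite{Ryu} recently built a convex $\mathcal C^1$ function with a trajectory of infinite length for the unregularized Nesterov dynamic. His mechanism is a conservation law for the angular momentum, unrelated to selection.

The closest results to ours concern the viscosity curve $\e\mapsto x_\e=\argmin\{f+\frac\e2\|\cdot\|^2\}$. Torralba \cite{Tor} found a convex function for which it has infinite length, a fact recalled in \cite{ACR}. Bolte and Pauwels \cite[Section 5.4]{BP} gave a planar $\mathcal C^k$ example for each finite $k$. We borrow from these works the idea of nested convex sets whose nearest points zigzag. They provide particular examples for one particular curve. To our knowledge, the dimension of that curve, the generic behaviour of \eqref{first} and \eqref{second}, and the obstruction for arbitrary methods have not been considered. Our results also give the generic dimension $d_n$ for the viscosity curve, with $\mathcal C^\infty$ examples (Remark \ref{rem:examples}).

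Our upper estimates start from two known ingredients. One is the square summability of the increments of the viscosity curve, see \cite[Section 2.3]{ACR} for the differential inequality behind it and \cite[Lemma 2.2]{She} for a discrete form. The other is a differential inequality for the velocity, which is found in Bo\c t and Nguyen \cite{BN}.

\section{Upper estimates for the regularized steepest descent}

\subsection{Classical results}

A curve $\zeta$ is \emph{self-contracted} if, for each $T$, the function $t\mapsto\|\zeta(t)-\zeta(T)\|$ is nonincreasing for $t\le T$. We use the two following results.

\begin{theorem}\label{thm:classical}
$(i)$ {\rm(\cite{MP}, \cite{DDDL})} There is a constant $c_m$ such that the length of every self-contracted curve in $\R^m$ is at most $c_m$ times its diameter.

$(ii)$ {\rm(\cite[Theorem 2]{CPS})} If $\int_1^{+\infty}\e=+\infty$, every trajectory of \eqref{first} converges to $x^*$.
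\end{theorem}

For $p\in S$, monotonicity of $\nabla f$ gives
$\frac d{dt}\|z-p\|^2\le-2\e\dotp z{z-p}\le\e(\|p\|^2-\|z-p\|^2)$. Hence
\begin{equation}\label{bounded}
\|z(t)-p\|\le\max\{\|z(t_0)-p\|,\|p\|\}.
\end{equation}

The viscosity curve is locally Lipschitz, satisfies $\|x_\e\|\le\|x^*\|$, and tends to $x^*$ as $\e\to0$, see \cite[Section 2.2]{ACR}. Since $\nabla f(x_\e)=-\e x_\e$, monotonicity yields $\dotp{\e x_\e-\e'x_{\e'}}{x_{\e'}-x_\e}\ge0$, which reads
\begin{equation}\label{visc}
\|x_{\e'}-x_\e\|^2\le\frac{\e-\e'}{\e+\e'}\big(\|x_{\e'}\|^2-\|x_\e\|^2\big)\qquad(0<\e'<\e).
\end{equation}
Set $w(t)=x_{\e(t)}$. Under $(\mathcal P)$, \eqref{visc} gives $t\|\dot w\|^2\le\frac r2\frac d{dt}\|w\|^2$ almost everywhere, and so
\begin{equation}\label{viscint}
\int_{t_0}^{+\infty}t\|\dot w(t)\|^2dt\le\frac r2\|x^*\|^2 .
\end{equation}

\subsection{Length estimate for a general coefficient}

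\begin{theorem}\label{thm:length}
Let $z$ be a trajectory of \eqref{first}, let $R=\sup_t\|z(t)\|$ and $c=c_{n+1}$. Then
\[
L_z(t)\le4cR\Big(1+c\int_{t_0}^t\e(s)\,ds\Big)\qquad\text{for all } t\ge t_0 .
\]
\end{theorem}

\begin{proof}
We make the trajectory self-contracted by adding one coordinate. Write $L=L_z$, $\Lambda(t)=\int_{t_0}^t\e$ and $\varphi_t=f+\frac{\e(t)}2\|\cdot\|^2$. We have $\nabla\varphi_t(z(s))=-\dot z(s)+(\e(t)-\e(s))z(s)$. For $t\le T$, convexity of $\varphi_t$ gives
\begin{align*}
\frac12\frac d{dt}\|z(t)-z(T)\|^2&\le\varphi_t(z(T))-\varphi_t(z(t))\\
&=\int_t^T\Big(-\|\dot z(s)\|^2+(\e(t)-\e(s))\dotp{z(s)}{\dot z(s)}\Big)ds\\
&\le R\,\e(t)\,(L(T)-L(t)).
\end{align*}
Set $h=\frac1{2c}L+2cR\Lambda$. Then $\dot h(t)\ge2cR\,\e(t)$ and $h(T)-h(t)\ge\frac1{2c}(L(T)-L(t))$, whence
\[
\frac12\frac d{dt}(h(t)-h(T))^2\le-R\,\e(t)\,(L(T)-L(t)).
\]
Adding the two inequalities, we see that $(z,h)$ is self-contracted in $\R^{n+1}$. On $[t_0,t]$ its length is at least $L(t)$ and its diameter at most $2R+h(t)$. Therefore $L(t)\le2cR+\frac12L(t)+2c^2R\Lambda(t)$.
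\end{proof}

\subsection{Cases $\e(t)=\delta/t$ and $\e(t)=1/t^r$: Lyapunov analysis}

Under $(\mathcal P)$ we have $\e(t)\ge1/t$ for $t\ge1$. Put $t_1=\max\{1,t_0\}$ and
\begin{equation}\label{M}
b(t)=\frac1{|\dot\e(t)|}=\frac{t^{r+1}}{r\delta},\qquad M(t)=\|z(t)\|^2-b(t)\|\dot z(t)\|^2 .
\end{equation}
In the limiting case $\e(t)=1/t$, the monotonicity of $M$ is \cite[(2.17)]{BN}.

\begin{lemma}\label{lem:lyap}
Assume $(\mathcal P)$ and let $z$ be a trajectory of \eqref{first}.

$(i)$ $M$ is nondecreasing and bounded on $[t_1,+\infty[$, and $\int_{t_1}^{+\infty}t\|\dot z\|^2dt<+\infty$.

$(ii)$ $\int_{t_1}^{+\infty}\frac1t\|z-w\|^2dt<+\infty$.

$(iii)$ If $x^*=0$, then $z$ has finite length.
\end{lemma}

\begin{proof}
$(i)$ The function $\dot z$ is locally Lipschitz, and $\dotp{\frac d{dt}\nabla f(z)}{\dot z}\ge0$ almost everywhere by monotonicity. Differentiating \eqref{first}, we get
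\begin{equation}\label{velocity}
\frac12\frac d{dt}\|\dot z\|^2\le-\e\|\dot z\|^2+|\dot\e|\dotp z{\dot z}.
\end{equation}
Consequently, for almost every $t\ge t_1$,
\[
\dot M\ge(2b\e-\dot b)\|\dot z\|^2\ge\frac1r\Big(2-\frac{r+1}\delta\Big)t\|\dot z\|^2 .
\]
The constant is positive under $(\mathcal P)$, and $M\le\|z\|^2$ is bounded above by \eqref{bounded}.

$(ii)$ The function $\varphi_t$ is $\e(t)$-strongly convex with minimizer $w(t)$. Hence
\[
\frac d{dt}\|z-w\|^2\le-\frac2t\|z-w\|^2+2\|\dot w\|\|z-w\|\le-\frac1t\|z-w\|^2+t\|\dot w\|^2 .
\]
Integrate and use \eqref{viscint}.

$(iii)$ Let $\gamma(t)=\exp\int_{t_0}^t\e$. Since $0\in S$, we have $\frac d{dt}\|z\|^2\le-2\e\|z\|^2$, so $\gamma\|z\|\le C$. By \eqref{velocity}, the derivative of $(1+\gamma^2\|\dot z\|^2)^{1/2}$ is at most $C|\dot\e|$. Thus $\gamma\|\dot z\|$ is bounded, and $1/\gamma$ is integrable under $(\mathcal P)$.
\end{proof}

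\section{Passing to the second-order equation. Dimension of the trajectories}

\subsection{Effect of averaging}

Let $x$ solve \eqref{second}. Define $z$ and $\bar z$ by $z(\tau(t))=x(t)+\dot\tau(t)\dot x(t)$ and $\bar z(\tau(t))=x(t)$. As in \cite[Section 3]{ACR}, differentiation shows that $z$ solves \eqref{first} and that
\begin{equation}\label{average}
t\,\dot{\bar z}(t)=\nu\,(z(t)-\bar z(t)),\qquad\nu=\frac{\alpha-1}2>0 .
\end{equation}
The curve $x$ is a reparametrization of $\bar z$, and $\ln\tau(t)\sim2\ln t$. It therefore suffices to study the solutions $(z,\bar z)$ of \eqref{first} and \eqref{average}, whose initial time we again call $t_0$. For $t\le t'$ we have $\bar z(t')=(t/t')^\nu\bar z(t)+\nu (t')^{-\nu}\int_t^{t'}s^{\nu-1}z(s)\,ds$. So, for every $p\in\R^n$,
\begin{equation}\label{bary}
\|\bar z(t')-p\|\le(t/t')^\nu\|\bar z(t)-p\|+\sup_{[t,t']}\|z-p\| .
\end{equation}
In particular $\bar z$ is bounded, and it converges to $x^*$ whenever $z$ does.

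\begin{lemma}\label{lem:average}
$(i)$ $L_{\bar z}(t)\le\|\bar z(t_0)-z(t_0)\|+L_z(t)$.

$(ii)$ Under $(\mathcal P)$, $\int_{t_1}^{+\infty}\big(t\|\dot{\bar z}\|^2+\frac1t\|\bar z-w\|^2\big)dt<+\infty$, and $\|\bar z\|^2$ has bounded variation on $[t_1,+\infty[$.
\end{lemma}

\begin{proof}
The difference $D=\bar z-z$ satisfies $\dot D=-\frac\nu tD-\dot z$, and $\|\dot{\bar z}\|=\frac\nu t\|D\|$.

$(i)$ Integrate the inequality $\frac d{dt}\|D\|+\frac\nu t\|D\|\le\|\dot z\|$.

$(ii)$ We have $\frac d{dt}\|D\|^2+\frac\nu t\|D\|^2\le\frac t\nu\|\dot z\|^2$. By Lemma \ref{lem:lyap}, $\|D\|^2/t$ is integrable, and the integral estimate follows. Next, $t\frac d{dt}\|\bar z\|^2=\nu(\|z\|^2-\|\bar z\|^2-\|D\|^2)$. Thus $Q=\|\bar z\|^2-M$ satisfies
\[
\dot Q+\frac\nu tQ=G,\qquad G:=\frac\nu t\big(b\|\dot z\|^2-\|D\|^2\big)-\dot M .
\]
Since $b(t)=\cO(t^2)$, the function $G$ is integrable. From $\frac d{dt}|Q|+\frac\nu t|Q|\le|G|$ we deduce that $Q/t$, and then $\dot Q$, are integrable. Hence $\|\bar z\|^2=Q+M$ has bounded variation.
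\end{proof}

\subsection{Cases $\e(t)=\delta/t$ and $\e(t)=1/t^r$: upper bounds}

\begin{theorem}\label{thm:upper}
Assume $(\mathcal P)$ and $\alpha>1$. Every trajectory $y$ of \eqref{first} or \eqref{second} satisfies

$(i)$ $L_y(t)=o(\sqrt{\ln t})$ as $t\to+\infty$;

$(ii)$ $V_2(y)<+\infty$;

$(iii)$ $\mathcal N(y,\sigma)=\cO(\sigma^{-d_n})$ as $\sigma\to0$. In particular, $\dim y\le d_n$.
\end{theorem}

\begin{proof}
We may take $y=z$ or $y=\bar z$. A bounded time interval contributes a rectifiable arc, which is covered by $\cO(1/\sigma)$ balls of radius $\sigma$, so it can be discarded. Put $Y(s)=y(e^s)$, $W(s)=w(e^s)$ and $E=Y-W$, for $s\ge s_1$ with $s_1$ large. By \eqref{viscint} and Lemmas \ref{lem:lyap} and \ref{lem:average}, the functions $Y'$, $E$ and $E'$ are square integrable.

$(i)$ For $s\ge a$ we have $\int_a^s\|Y'\|\le\sqrt{s-a}\,\big(\int_a^{+\infty}\|Y'\|^2\big)^{1/2}$, and the last factor tends to $0$ as $a\to+\infty$.

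$(ii)$ For $s\le s'$,
\[
\|E(s')-E(s)\|^2\le8\int_s^{s'}(\|E\|^2+\|E'\|^2).
\]
If $s'-s\le1$, this follows from the Cauchy--Schwarz inequality. Otherwise, apply at both ends the bound $\sup_J\|E\|^2\le2\int_J(\|E\|^2+\|E'\|^2)$, valid on intervals $J$ of length one. By \eqref{visc}, we also have $\|W(s')-W(s)\|^2\le\|W(s')\|^2-\|W(s)\|^2$.

Moreover, $\|Y\|^2=U+\cO(\|Y'\|^2)$ with $U$ continuous and of bounded variation. This is \eqref{M} for $y=z$, and Lemma \ref{lem:average} for $y=\bar z$. Define
\[
m(s)=2\|W(s)\|^2+16\int_{s_1}^s(\|E\|^2+\|E'\|^2)+\operatorname{Var}_{[s_1,s]}U .
\]
This function is continuous, nondecreasing and bounded. For $s\le s'$,
\begin{align}
\|Y(s')-Y(s)\|^2&\le m(s')-m(s),\label{control1}\\
\big|\|Y(s')\|^2-\|Y(s)\|^2\big|&\le m(s')-m(s)+C\big(\|Y'(s)\|^2+\|Y'(s')\|^2\big).\label{control2}
\end{align}
Summing \eqref{control1} along a subdivision gives $(ii)$.

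$(iii)$ It suffices to cover the range of $Y$ by $\cO(\sigma^{-d_n})$ balls of radius $\cO(\sigma)$. Split $[s_1,+\infty[$ into $\cO(\sigma^{-2})$ intervals on which $m$ increases by at most $\sigma^2$. By \eqref{control1}, their images have diameter at most $\sigma$. This settles $n\ge3$.

Let $n=2$. If $x^*=0$, then $y$ has finite length by Lemmas \ref{lem:lyap}$(iii)$ and \ref{lem:average}$(i)$. Otherwise we may assume $\frac12\|x^*\|\le\|Y\|\le2\|x^*\|$. Call a time $s$ \emph{slow} if $\|Y'(s)\|^2\le\sigma$, and \emph{fast} otherwise.

Split $[s_1,+\infty[$ into $\cO(1/\sigma)$ intervals on which $m$ increases by at most $\sigma$. Consider the images of the slow times of one such interval. By \eqref{control1} and \eqref{control2}, their polar angles differ by $\cO(\sqrt\sigma)$ and their norms by $\cO(\sigma)$. They are thus covered by $\cO(\sigma^{-1/2})$ discs of radius $\sigma$. This makes $\cO(\sigma^{-3/2})$ discs for all slow times.

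The fast times form a relatively open set of finite measure, so each of its components ends at a slow time. The corresponding arcs have total length at most $\sigma^{-1/2}\int\|Y'\|^2$. An arc of length at most $\sigma$ is covered once the radii of the previous discs are doubled. An arc of length $\ell>\sigma$ needs at most $2\ell/\sigma$ new discs, which again makes $\cO(\sigma^{-3/2})$ in total.
\end{proof}

\section{Lower bounds for methods converging to the minimum norm minimizer}

\subsection{Preparatory results}

Let $\cD$ be the set of $f\in\cF\cap\mathcal C^\infty$ whose gradient has Lipschitz constant less than $1$ and whose set of minimizers has nonempty interior. Endow $\cF\cap\mathcal C^\infty$ with locally uniform convergence of the functions and all their derivatives, and let $\cF_\infty$ be the closure of $\cD$ in this space. In this section $\cX$ denotes either $\cF$ or $\cF_\infty$. In both cases $\cX$ is a Baire space in which $\cD$ is dense, see Lemma \ref{lem:spaces} in the Appendix.

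\begin{definition}
Let $\Xi$ be a metric space which is a countable union of compact sets. A \emph{selecting method} assigns to each $(f,\xi)\in\cF\times\Xi$ a map $y_{f,\xi}$ from $[0,+\infty[$, or from $\mathbb N$, to $\R^n$, in such a way that

(M1) for each $t$, the map $(f,\xi)\mapsto y_{f,\xi}(t)$ is continuous;

(M2) for each $(f,\xi)$, $y_{f,\xi}(t)\to x^*(f)$ as $t\to+\infty$.
\end{definition}

The variable $\xi$ collects initial data and parameters. No rate or uniformity is required in (M2).

If $\int_1^{+\infty}\e=+\infty$, then \eqref{first} and \eqref{second}, with time counted from $t_0$, are selecting methods. Indeed, (M2) follows from Theorem \ref{thm:classical}$(ii)$ and \eqref{bary}. Convergence in $\cF$ implies locally uniform convergence of the gradients \cite[Theorem 25.7]{Roc}, so (M1) follows from Gronwall's lemma.

\medskip
For $p\ne0$ let $H(p)=\{u:\dotp p{u-p}\ge0\}$. This is the half-space whose minimum norm point is $p$. A \emph{chain} is a finite sequence $p_1,\dots,p_N$ of nonzero points such that $p_j\in H(p_i)$ whenever $i<j$. If a chain lies in the interior of a closed convex set $K$, then
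\begin{equation}\label{cut}
K\cap H(p_1)\cap\dots\cap H(p_k)\ \text{ has minimum norm point } p_k \text{ and nonempty interior.}
\end{equation}
Indeed, this set contains $p_k$ and lies in $H(p_k)$, and $(1+\lambda)p_k$ is interior to it for small $\lambda>0$. We say that $y$ \emph{$\rho$-visits} the chain if there are times $s_1<\dots<s_N$ with $\|y(s_k)-p_k\|<\rho$ for all $k$.

\begin{lemma}\label{lem:chains}
Let $B\subset\R^n$ be open and nonempty. There are $c,\kappa\in\,]0,1]$ with the following properties.

$(i)$ For arbitrarily small $\sigma>0$, $B$ contains a chain of at least $c\,\sigma^{-d_n}$ points with mutual distances at least $3\sigma$.

$(ii)$ For each $N\ge2$, $B$ contains a chain $p_1,\dots,p_N$ such that, with $\mu=\kappa/N$ and for $i<j$,
\begin{equation}\label{zigzag}
\|p_j\|^2-\|p_i\|^2=(j-i)\mu,\qquad\|p_j-p_i\|^2\le\tfrac12(j-i)\mu,\qquad\|p_{i+1}-p_i\|^2\ge\kappa\mu .
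\end{equation}

$(iii)$ Let $m\ge1$. For each of the two properties
\begin{align*}
(R_m)&\quad\mathcal N(y,\sigma)\ge\sigma^{-d_n+1/m}\ \text{ for some }\sigma<1/m,\\
(R'_m)&\quad V_p(y)\ge m\ \text{ for all }p\in[1,2-1/m],
\end{align*}
there are a chain in $B$ and $\rho>0$ such that every $y$ which $\rho$-visits this chain has the property.
\end{lemma}

\begin{proof}
Let $\Gamma=(\Gamma_1,\Gamma_2)$ be Hilbert's curve from $[0,1]$ onto $[0,1]^2$, see \cite[Chapter 2]{Sag}. It maps each interval $[j4^{-k},(j+1)4^{-k}]$ onto a dyadic square of side $2^{-k}$. Hence $\|\Gamma(h)-\Gamma(h')\|^2\le C_0|h-h'|$ for some $C_0\ge1$.

After a rotation, $B$ contains a point $(0,R)\in\R^{n-1}\times\R$ with $R>0$. Near the origin of $\R^{n-1}\times\R$, the map
\[
\Psi(v,h)=\big(v,\sqrt{R^2+h-\|v\|^2}\big)
\]
is bi-Lipschitz with values in $B$, and $\|\Psi(v,h)\|^2=R^2+h$. Suppose that $0\le h_1<\dots<h_N\le1$ and $v_i\in[0,1]^{n-1}$ satisfy $\|v_j-v_i\|^2\le C_0(h_j-h_i)$ for $i<j$. Put $p_i=\Psi(\kappa v_i,\kappa h_i)$. For $\kappa$ small enough, depending only on $B$,
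\[
\|p_j-p_i\|^2\le C\kappa^2(h_j-h_i)\le\tfrac12\kappa(h_j-h_i)=\tfrac12\big(\|p_j\|^2-\|p_i\|^2\big).
\]
Since $2\dotp{p_i}{p_j-p_i}=\|p_j\|^2-\|p_i\|^2-\|p_j-p_i\|^2$, these points form a chain in $B$.

$(i)$ For $n\ge3$, take as $h_i$ one preimage under $\Gamma$ of each point of the grid $\{1/k,2/k,\dots,1\}^2$, and let $v_i$ be $\Gamma(h_i)$ completed by zeros. We get $k^2$ pairs $(v_i,h_i)$ with mutual distances at least $1/k$.

For $n=2$, take $v_i=\Gamma_1(h_i)$. In each interval $[j4^{-k},(j+1)4^{-k}]$ with $j$ even, choose $2^k$ values $h_i$ whose images under $\Gamma_1$ are at least $4^{-k}$ apart. We get $\frac12(4^k)^{3/2}$ pairs with mutual distances at least $4^{-k}$. In both cases the claim follows because $\Psi$ is bi-Lipschitz.

$(ii)$ Take $h_i=i/N$, and let $v_i$ alternate between $0$ and $(N^{-1/2},0,\dots,0)$.

$(iii)$ For $(R_m)$, use $(i)$ with $\rho=\sigma$ small. For $(R'_m)$, use $(ii)$ with $\rho=\kappa/(4\sqrt N)$. Then $V_p(y)\ge(N-1)\big(\kappa/(2\sqrt N)\big)^{2-1/m}$ for $p\le2-1/m$, and this tends to $+\infty$ with $N$.
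\end{proof}

To cut a set of minimizers by a half-space, we use the function $\theta(u)=\int(u-v)_+\chi(v)\,dv$. Here $\chi$ is a $\mathcal C^\infty$ probability density with mean $1$ which is positive exactly on $]0,2[$. Thus $\theta$ is smooth and convex, $\theta''=\chi$, and
\begin{equation}\label{theta}
(u-1)_+\le\theta(u)\le u_+,\qquad\theta(u)=0\iff u\le0 .
\end{equation}

\subsection{Generic behaviour of an arbitrary selecting method}

\begin{theorem}\label{thm:generic}
Consider any selecting method. For a generic $f\in\cX$ and for all $\xi\in\Xi$,
\[
\dim y_{f,\xi}\ge d_n\qquad\text{and}\qquad V_p(y_{f,\xi})=+\infty\ \text{ for all }p\in[1,2[ .
\]
\end{theorem}

\begin{proof}
a) Let $\mathcal U_0\subset\cX$ be open and nonempty, and pick $f_0\in\mathcal U_0\cap\cD$. Let $p_1,\dots,p_N$ be a chain in the interior of $\argmin f_0$, let $\rho>0$, and let $\Xi'\subset\Xi$ be compact. We claim that there is a nonempty open set $\mathcal U_N\subset\mathcal U_0$ such that $y_{g,\xi}$ $\rho$-visits the chain for all $g\in\mathcal U_N$ and $\xi\in\Xi'$.

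Starting with $T_0=0$, we construct decreasing open sets $\mathcal U_k$, functions $f_k\in\mathcal U_k\cap\cD$ and times $T_k$. Set
\[
f_k=f_{k-1}+\eta_k\,\theta(\dotp{p_k}{p_k-\cdot}),\qquad\eta_k>0 .
\]
Then $\argmin f_k=\argmin f_0\cap H(p_1)\cap\dots\cap H(p_k)$. By \eqref{cut}, we have $x^*(f_k)=p_k$, and $f_k\in\mathcal U_{k-1}\cap\cD$ when $\eta_k$ is small.

By (M2), for each $\xi\in\Xi'$ there is $t_\xi>T_{k-1}$ with $\|y_{f_k,\xi}(t_\xi)-p_k\|<\rho$. By (M1), this inequality at time $t_\xi$ persists on a product neighbourhood of $(f_k,\xi)$. Extracting a finite cover of $\Xi'$, we obtain an open neighbourhood $\mathcal U_k\subset\mathcal U_{k-1}$ of $f_k$ and a time $T_k$ with the following property. For all $g\in\mathcal U_k$ and $\xi\in\Xi'$, there is $t\in\,]T_{k-1},T_k]$ such that $\|y_{g,\xi}(t)-p_k\|<\rho$. After $N$ steps, the claim is proved.

b) Write $\Xi$ as an increasing union of compact sets $\Xi_m$. By a) and Lemma \ref{lem:chains}$(iii)$, the set of $g$ such that $y_{g,\xi}$ satisfies $(R_m)$ for all $\xi\in\Xi_m$ contains a dense open subset of $\cX$. The same holds for $(R'_m)$. Intersecting over $m$ gives the result.
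\end{proof}

\begin{remark}\label{rem:examples}
Theorem \ref{thm:generic} applies wherever convergence to $x^*$ has been proved and (M1) holds. Examples are the regularized heavy ball system of \cite{AC} and Halpern's iteration $y_{k+1}=\frac{k+1}{k+2}(y_k-\nabla f(y_k))$, see \cite{Wit}.

The viscosity curve $t\mapsto x_{1/(1+t)}$ is also a selecting method. By \eqref{visc} it satisfies \eqref{control1} and \eqref{control2} with $m$ equal to its squared norm and $C=0$. The covering argument then applies with all times treated as slow. Its dimension is therefore always at most $d_n$, and generically equal to $d_n$, in $\cF$ and in $\cF_\infty$.
\end{remark}

\subsection{Cases $\e(t)=\delta/t$ and $\e(t)=1/t^r$: optimal growth of the length}

The preceding proof gives no control on the visiting times. For the model cases we show that $N$ visits can be made before time $e^{\cO(N)}$.

\begin{theorem}\label{thm:growth}
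Assume $(\mathcal P)$ and $\alpha>1$, and let $\omega$ be a positive function tending to $0$ at $+\infty$. For a generic $f\in\cX$, every trajectory $y$ of \eqref{first} or \eqref{second} satisfies
\[
\limsup_{t\to+\infty}\frac{L_y(t)}{\omega(t)\sqrt{\ln t}}=+\infty .
\]
\end{theorem}

\begin{proof}
Fix $f\in\cD$, with $\min f=0$ for convenience, and a compact set $\Xi'$ of Cauchy data $(t_0,z(t_0),\bar z(t_0))$. Apply Lemma \ref{lem:chains} to the interior of $\argmin f$. Choose $A>1$ such that
\begin{equation}\label{A}
21A^{-\nu/2}+6A^{-r/2}\le\tfrac14\sqrt\kappa ,
\end{equation}
and put $\beta=A^{-r}$. Then $1/A\le\beta<1/2$ and $A^{-2\nu}\le1/2$. Below, $N$ is large and the constants $C$ depend neither on $N$ nor on the datum in $\Xi'$.

\smallskip
a) \emph{The perturbed function.} Take the chain \eqref{zigzag}. Put $T_k=A^{2N+2k}$ and $\e_k=\e(T_k)$, so that $\e_{k+1}=\beta^2\e_k$. With $\lambda=\beta^2\mu$, define
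\[
g_N=f+\sum_{i=1}^{N-1}\e_ih_i,\qquad h_i(u)=\lambda\,\theta\Big(1+\frac{\dotp{p_i}{p_i-u}}\lambda\Big).
\]
By \eqref{theta}, $\dotp{p_i}{p_i-u}_+\le h_i(u)\le(\lambda+\dotp{p_i}{p_i-u})_+$. For $i<k$, \eqref{zigzag} gives $\dotp{p_i}{p_k-p_i}\ge\mu/4>\lambda$, so $h_i$ vanishes near $p_k$. In particular $p_N$ is interior to $\argmin g_N$. The $\e_i$ are exponentially small in $N$, whereas $1/\lambda=\cO(N)$. Hence $g_N\in\cD$ for large $N$, and $g_N\to f$ in $\cX$.

For $j\ge0$, \eqref{zigzag} also gives $h_{k+j}(p_k)\le\lambda+j\mu$. Therefore
\begin{equation}\label{gap}
g_N(p_k)\le\e_{k+1}\mu\Big(1+\sum_{j\ge1}(j+1)4^{1-j}\Big)\le5\e_{k+1}\mu\qquad(k<N).
\end{equation}

b) \emph{The first-order trajectory.} Let $(z,\bar z)$ be the solution associated with $g_N$ and a datum in $\Xi'$. By \eqref{bounded} with $p=p_N$, and by \eqref{bary}, we have $\|z\|,\|\bar z\|\le C$. Let $k<N$ and $u_k=\|z-p_k\|^2$. For $t\ge T_k$ we have $g_N(z)\ge\e(t)h_k(z)\ge\e(t)\dotp{p_k}{p_k-z}$. By convexity and \eqref{gap},
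\[
\tfrac12\dot u_k\le g_N(p_k)-g_N(z)+\e(t)\dotp z{p_k-z}\le5\e_{k+1}\mu-\e(t)u_k .
\]
Now $\e_{k+1}\le\e(t)$ on $[T_k,T_{k+1}]$, and $\e_{k+1}\le\beta\e(t)$ on $[T_k,AT_k]$. Since $\e(t)\ge1/t$, integration yields
\begin{equation}\label{relax}
u_k(t)\le\Big(\frac{T_k}t\Big)^2u_k(T_k)+\begin{cases}5\mu&\text{on }[T_k,T_{k+1}],\\5\beta\mu&\text{on }[T_k,AT_k].\end{cases}
\end{equation}
It follows that $u_{k+1}(T_{k+1})\le2u_k(T_{k+1})+\mu\le\frac12u_k(T_k)+11\mu$. Hence $u_k(T_k)\le22\mu+C2^{-k}\le23\mu$ for $N/2\le k<N$. For these $k$, \eqref{relax} gives
\begin{equation}\label{close}
\|z-p_k\|\le6\sqrt\mu\ \text{ on }[T_k,T_{k+1}],\qquad\|z-p_k\|\le6\sqrt{\beta\mu}\ \text{ on }[\sqrt A\,T_k,AT_k].
\end{equation}

c) \emph{The averaged trajectory.} Let $a_k=\|\bar z(T_k)-p_k\|$. By \eqref{bary} and \eqref{close}, $a_{k+1}\le\frac12a_k+7\sqrt\mu$ for $N/2\le k<N$. Thus $a_k\le15\sqrt\mu$ for $3N/4\le k<N$. For these $k$, two more applications of \eqref{bary} give $\|\bar z(\sqrt A\,T_k)-p_k\|\le21\sqrt\mu$ and then, by \eqref{A},
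\[
\|\bar z(AT_k)-p_k\|\le\big(21A^{-\nu/2}+6\sqrt\beta\big)\sqrt\mu\le\tfrac14\sqrt{\kappa\mu}.
\]
By \eqref{close}, the same bound holds for $z(AT_k)$. For both curves, the polygon with vertices at the times $AT_k$, $3N/4\le k<N$, has sides of length at least $\frac12\sqrt{\kappa\mu}=\kappa/(2\sqrt N)$. Its length exceeds $\kappa\sqrt N/10$ for large $N$.

\smallskip
d) \emph{Conclusion.} By continuous dependence and compactness of $\Xi'$, this strict inequality persists for all functions in a neighbourhood of $g_N$. For them, both $L_z(T_N)$ and $L_x(\tau^{-1}(T_N))$, where $x=\bar z\circ\tau$, exceed $\kappa\sqrt N/10$. The two times tend to $+\infty$ with $N$, and their logarithms are $\cO(N)$.

Given $m$, consider the functions for which, for every datum in $\Xi'$, each of $y=z$ and $y=x$ satisfies $L_y(t)>m\,\omega(t)\sqrt{\ln t}$ at some $t\ge m$. The interior of this set contains $g_N$ for large $N$. Since $g_N\to f$ and $f\in\cD$ is arbitrary, this interior is dense in $\cX$. Intersect over $m$ and over an exhausting sequence of compact sets $\Xi'$.
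\end{proof}

\section{Discontinuous case: arbitrary first-order algorithms}

Restarts, line searches and other tests may violate (M1). We now allow all of these. A \emph{deterministic first-order algorithm} computes, for each $k\ge0$, an output $y_k$ and a query point $q_{k+1}$ as arbitrary functions of the answers $(f(q_i),\nabla f(q_i))_{1\le i\le k}$. The outputs need not be query points. The algorithm \emph{selects} if $y_k\to x^*(f)$ for every $f\in\cF$.

The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. One coordinate serves to prevent the algorithm from ever querying a minimizer.

\begin{theorem}\label{thm:oracle}
$(i)$ Let $n\ge3$. For every deterministic first-order algorithm which selects, there is $f\in\cF$ whose output sequence $y$ satisfies $\dim y\ge d_{n-1}$ and $V_p(y)=+\infty$ for all $p<2$. In particular, $\sum_k\|y_{k+1}-y_k\|=+\infty$.

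$(ii)$ Let $n=2$. There is a deterministic first-order algorithm which selects and satisfies $\sum_k\|y_{k+1}-y_k\|<+\infty$ for every $f\in\cF$.
\end{theorem}

\begin{proof}
$(i)$ For a coercive convex $\phi:\R^n\to\R$, the Moreau envelope $\tilde\phi(q)=\min_u\{\phi(u)+\frac12\|q-u\|^2\}$ belongs to $\cF$. It has the same minimizers as $\phi$, and $\nabla\tilde\phi=I-\prox_\phi$. Call $(\phi,k)$ a \emph{position} if

$\bullet$ $\argmin\phi=K\times J$, where $K\subset\R^{n-1}$ and $J\subset\R$ are compact and convex with nonempty interiors;

$\bullet$ $\partial\phi=\{0\}$ on $\argmin\phi$;

$\bullet$ the first $k$ queries of the algorithm applied to $\tilde\phi$ lie outside $\argmin\phi$.

\noindent We start from the position $(\dist^2(\cdot,[0,1]^n),0)$.

\smallskip
a) \emph{Refinement.} Given a position and a set $S'=K'\times J'\subset K\times J$ of the same type, put
\[
\phi'=\max\big\{\phi,\ \min\phi+\eta\big(1+\dist^2(\cdot,S')\big)\big\},\qquad\eta>0 .
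\]
Then $\argmin\phi'=S'$. Near $S'$ the second function is the larger one, so $\partial\phi'=\{0\}$ on $S'$.

For $i\le k$, the point $u_i=\prox_\phi q_i$ does not minimize $\phi$. Otherwise $q_i-u_i\in\partial\phi(u_i)=\{0\}$, and $q_i$ would be a minimizer. We can therefore take $\eta$ so small that $\phi'(u_i)=\phi(u_i)$ for all $i\le k$. As $\phi'\ge\phi$, these proximal points and the first $k$ answers are unchanged. So $(\phi',k)$ is a position, with the same $y_0,\dots,y_k$ and the same $q_{k+1}$.

\smallskip
b) \emph{Limits.} We require that the $j$-th refinement use $\eta_j\le\eta_{j-1}/(j+1)$, with $\eta_0=1$. Consider an infinite sequence of refinements $\phi_j$, with minimizer sets $S_j$, along which $k$ does not decrease. The function $\phi_\infty=\sup_j\phi_j$ is finite, convex and coercive. It keeps the values at all recorded points $u_i$, so all recorded answers are those of $\tilde\phi_\infty$.

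Its minimum is $\lim_j\min\phi_j$, and is attained on $\bigcap_jS_j$. Conversely, a minimizer $u$ satisfies $\eta_j\dist^2(u,S_j)\le\sum_{l>j}\eta_l=o(\eta_j)$. Since $\dist(u,S_j)$ is nondecreasing, it vanishes for all $j$. Hence $\argmin\phi_\infty=\bigcap_jS_j$.

\smallskip
c) \emph{Waiting.} From a position $(\phi,k)$, choose $J'\subset J$ of at most half the length, not containing the last coordinate of $q_{k+1}$. Refining to $K\times J'$ produces a position $(\phi',k+1)$.

Let $\pi$ be the projection onto the first $n-1$ coordinates. If this move were repeated forever, b) would give a function in $\cF$ whose minimizer set has the form $K\times\{a\}$. Since the algorithm selects, $\pi(y_k)$ would converge to $\proj_K0$. Thus, for any $\rho>0$, a finite positive number of these moves leads to a position with $\|\pi(y_k)-\proj_K0\|<\rho$.

\smallskip
d) \emph{Conclusion.} Take a chain $p_1,\dots,p_N$ in the interior of the current $K$. For $i=1,\dots,N$, replace $K$ by $K\cap H(p_i)$ through a refinement, and then wait as in c). By \eqref{cut}, the sequence $\pi(y)$ $\rho$-visits the chain, and we end in a position. We repeat this with the chains which Lemma \ref{lem:chains}$(iii)$ provides in dimension $n-1$ for $(R_1),(R'_1),(R_2),(R'_2),\dots$ The function $f=\tilde\phi_\infty$ has the required properties, since $\pi$ is $1$-Lipschitz.

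\medskip
$(ii)$ The algorithm queries a fixed dense sequence $(q_k)$ of $\R^2$. Set
\[
P_k=\{u:\dotp{\nabla f(q_i)}{u-q_i}\le0\text{ for all }i\le k\}\supset S,\qquad a_k=\proj_{P_k}0 .
\]
A point $u\in\bigcap_kP_k$ satisfies $\dotp{\nabla f(q)}{u-q}\le0$ for all $q$. Taking $q=u-\lambda\nabla f(u)$ with $\lambda\downarrow0$ gives $u\in S$. The closed convex sets $P_k$ thus decrease to the compact set $S$. So they are eventually compact and converge to $S$ for the Hausdorff distance $d_H$.

If $a$ and $a'$ are the minimum norm points of compact convex sets $P$ and $P'$, then $\dotp a{a'-a}\ge-\|a\|\,d_H(P,P')$. Adding the symmetric inequality, we get
\begin{equation}\label{holder}
\|a-a'\|^2\le(\|a\|+\|a'\|)\,d_H(P,P').
\end{equation}
In particular, $a_k\to x^*$. Call $k$ \emph{$\eta$-good} if $P_k$ is compact and one of the following holds:

(G1) some $i\le k$ satisfies $\nabla f(q_i)=0$ and $\|q_i\|^2\le\|a_k\|^2+\eta$;

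(G2) $d_H(P_k,\Sigma)\le\eta$ for some segment $\Sigma$, possibly reduced to a point.

\noindent This depends only on the first $k$ answers. Every large $k$ is $\eta$-good: by (G1) if $S$ has nonempty interior, and by (G2) otherwise, since $S$ is then a segment. Let $k_0=0$, and let $k_j$ be the first $4^{-j}$-good index after $k_{j-1}$. The algorithm outputs $0$ before $k_1$, and $a_{k_j}$ for $k_j\le k<k_{j+1}$. Clearly it selects.

If (G1) holds at $k_j$, then $\|a_{k_{j+1}}-a_{k_j}\|^2\le\|a_{k_{j+1}}\|^2-\|a_{k_j}\|^2\le4^{-j}$.

If (G2) holds at $k_j$, then $\Sigma'=\proj_\Sigma(P_{k_{j+1}})$ is a subsegment of $\Sigma$ with $d_H(P_{k_{j+1}},\Sigma')\le4^{-j}$. The minimum norm points of $\Sigma$ and $\Sigma'$ are at distance at most $\diam\Sigma-\diam\Sigma'$. By \eqref{holder}, they lie within $C2^{-j}$ of $a_{k_j}$ and $a_{k_{j+1}}$ respectively.

In both cases,
\[
\|a_{k_{j+1}}-a_{k_j}\|\le\diam P_{k_j}-\diam P_{k_{j+1}}+C2^{-j},
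\]
and the right-hand side is summable.
\end{proof}

\section{Conclusion, perspective}

Convergence to the minimum norm minimizer is compatible with fast convergence of the values \cite{ACR}, but it forces generic trajectories to have infinite length and dimension at least $d_n$. Under $(\mathcal P)$, the dynamics \eqref{first} and \eqref{second} never exceed this dimension and have finite quadratic variation. In both respects they are optimal among all selecting methods. Three questions remain open.

a) For coefficients such as $\e(t)=1/(t\ln t)$, Theorem \ref{thm:generic} gives $\dim y\ge d_n$ generically and Theorem \ref{thm:length} gives $L_y(t)=\cO(\ln\ln t)$. We do not know whether the dimension is still at most $d_n$, nor whether $\int\e$ can be replaced by its square root in Theorem \ref{thm:length}.

b) Some canonical minimizers can be reached with finite length. This is the case for the Steiner point of a compact $S$, because Steiner points of nested convex bodies travel a finite distance \cite{BKLLS}. It would be interesting to characterize the selection rules with this property.

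c) Our examples are $\mathcal C^\infty$, but they are obtained as limits of functions which are constant on open sets. It is natural to ask whether, for real analytic convex $f$, the trajectories have finite length for every coefficient satisfying $(\mathcal A)$.

\section{Appendix}

We collect the standard facts about the function spaces used above. For a result similar to $(iii)$, see \cite{PW}.

\begin{lemma}\label{lem:spaces}
$(i)$ $\cF$ and $\cF_\infty$ are completely metrizable.

$(ii)$ $\cD$ is dense in both.

$(iii)$ A generic $f\in\cF$ has a unique minimizer.
\end{lemma}

\begin{proof}
$(i)$ A function $f$ is convex with $1$-Lipschitz gradient if and only if $f$ and $\frac12\|\cdot\|^2-f$ are convex. This condition is closed. A convex $f$ is coercive if and only if $\min_{\|u\|=R}f(u)>f(0)$ for some $R$. This condition is open. So $\cF$ and $\cF\cap\mathcal C^\infty$ are open subsets of closed subsets of Fr\'echet spaces, and $\cF_\infty$ is closed in the second one.

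$(ii)$ For $\cF_\infty$ this is the definition. For $f\in\cF$ and $0<\rho<1$, let $f^\rho(u)=\min_{\|v\|\le2\rho}f(u-v)$. This function is convex and coercive, and $\frac12\|\cdot\|^2-f^\rho$ is a supremum of convex functions. Its minimizers contain a ball of radius $2\rho$. Convolve it with a smooth probability density supported in the ball of radius $\rho$, and multiply by $1-\rho$. The result lies in $\cD$ and tends to $f$ as $\rho\to0$.

$(iii)$ The map $f\mapsto\argmin f$ is upper semicontinuous on $\cF$, so the sets $\{f:\diam\argmin f<1/m\}$ are open. They are dense, because they contain all the functions $(1-\rho)f+\frac\rho2\|\cdot\|^2$.
\end{proof}

\end{document}
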